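\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\udag}{u^\dagger}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Which shapes satisfy the source condition of\\ total variation regularized tomography?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iglesias, Mercier and Scherzer \cite{IMS} showed that a source condition makes the level-sets of total variation regularized solutions converge in Hausdorff distance. One of their applications is the circular Radon transform, for which smooth sets are known to satisfy the condition. We determine all compactly contained sets that do. For the circular and the classical Radon transform, they are the $C^1$ sets whose distributional curvature satisfies $\sum_k|\hat\kappa(k)|^2/\log(2+|k|)<\infty$. Finite bending energy is therefore sufficient, and fails to be necessary by exactly one logarithm. We also find the exact class for operators that smooth by any order $s>0$. The order $1/2$ of tomography separates a linear regime from a nonlinear one. Finally, we prove that in tomography the level-sets converge in the norm of this class, and that every admissible shape is recovered in Hausdorff distance at the rate $\delta^{3/4}$ in the noise level $\delta$. This exponent is optimal.
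\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain and $A:L^2(\Omega)\to L^2(\Sigma)$ a bounded linear operator. We consider the regularization of the equation $Au=f$, with data perturbed by some $w\in L^2(\Sigma)$, through minimization of
\begin{equation}\label{eq:primal}
\frac12\|Au-f-w\|_{L^2(\Sigma)}^2+\alpha\,\TV(u),\qquad u\in L^2(\Omega).
\end{equation}
Throughout, $\TV(u)$ may be either
\begin{itemize}
\item the total variation in $\R^2$ of the extension of $u$ by zero (Dirichlet case), or
\item the total variation of $u$ in $\Omega$ (Neumann case).
\end{itemize}
Much of the convergence theory for \eqref{eq:primal} rests on the source condition of Burger and Osher \cite{BO} for the exact solution $\udag$,
\begin{equation}\label{eq:sc}
\mathcal R(A^*)\cap\partial\TV(\udag)\neq\emptyset.
\end{equation}
It implies Hausdorff convergence of level-sets. This was proved for denoising by Chambolle, Duval, Peyr\'e and Poon \cite{CDPP} and for general $A$ by Iglesias, Mercier and Scherzer \cite{IMS}; see \cite{IM20,IM21,BIM} for later developments. In \cite[Section 5.1]{IMS} the result is applied to the circular Radon transform, using the fact from \cite{SGGHL} that $\udag=1_F$ satisfies \eqref{eq:sc} when $F$ is smooth. A square, on the other hand, satisfies \eqref{eq:sc} for no operator at all \cite[Section 2.3]{CDPP}. We ask where the dividing line is:
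\begin{center}
\emph{For which sets $F$ does $1_F$ satisfy the source condition of tomography?}
\end{center}
This is the same as asking which shapes can appear as level-sets of a reconstruction.

The strongest necessary condition we know of comes from Massari's regularity theorem \cite{Mas}, in the optimal form due to Schmidt and Sch\"utt \cite{SS1,SS2}: a planar set with a variational curvature in $L^\mu$, $2<\mu<\infty$, has boundary of class $C^{1,(\mu-2)/(\mu+1)}$. For the Radon transforms the range of $A^*$ is $H^{1/2}\subset L^4$, which gives $C^{1,2/5}$. Source conditions have also been associated with square integrability of the curvature, see for instance \cite{BHK}. We are not aware of a necessary and sufficient geometric condition for any smoothing operator.

Theorem \ref{th:main} provides one for every operator that smooths by exactly $s>0$ derivatives. The set must be $C^1$, and its normal, as a function of arclength, must belong to
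\[
W^{\frac{1+2s}{3-2s},\,3-2s}\ \text{ if }s<\tfrac12,\qquad\qquad H^{s+\frac12}\ \text{ if }s>\tfrac12 .
\]
At the tomographic order $s=1/2$ both expressions formally become $H^1$, which means square integrable curvature. The true class is strictly larger. On each boundary curve, the Fourier coefficients of the curvature $\kappa$ have to satisfy
\begin{equation}\label{eq:log}
\sum_{k\in\mathbb Z}\frac{|\hat\kappa(k)|^2}{\log(2+|k|)}<\infty,
\end{equation}
and $\kappa$ need not even be a measure. The logarithm has a simple origin. A function $v\in H^{1/2}(\R^2)$ has no trace on a curve, so the Euler--Lagrange equation $\kappa=v$ has no meaning. An oscillation of the boundary at frequency $k$ only feels the average of $v$ across a layer whose thickness is a power of $1/k$, and such averages can grow like $\sqrt{\log k}$.

The proof also sharpens the convergence theorem of \cite{IMS} when $s=1/2$. Theorem \ref{th:conv} identifies the exact mode of convergence of the level-sets, and gives the Hausdorff rate $\delta^{3/4}$ for every set satisfying \eqref{eq:log}. The closest earlier results are the rates of \cite{CDPP} for denoising particular sets, the $L^1$ rates of Holler and Wirth \cite{HW} for anisotropic total variation, and the smooth convergence of shapes proved by De Castro, Duval and Petit \cite{DDP}. The last of these requires $A^*$ to map into $C^1$, which excludes the Radon transforms.

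\paragraph{Structure of the paper.}
Section \ref{sec:sc} translates the source condition into geometric terms. In Section \ref{sec:main} we state the two theorems and reduce them to two lemmas about graphs. These are proved in Section \ref{sec:local}, separately for $s=1/2$, $s<1/2$ and $s>1/2$. Section \ref{sec:ex} contains examples and the optimality of the rate. Auxiliary results are collected in the appendix.

\subsection{Notation and spaces}
Functions in $L^2(\Omega)$ are extended by zero. We say that $A$ \emph{has order} $s>0$ if
\begin{equation}\label{eq:order}
C^{-1}\|u\|_{H^{-s}(\R^2)}\le\|Au\|_{L^2(\Sigma)}\le C\|u\|_{H^{-s}(\R^2)}\qquad\text{for all }u\in L^2(\Omega).
\end{equation}
Then $A$ is injective, and \eqref{eq:primal} has a unique minimizer \cite[Propositions 1 and 2]{IMS}. We write $\per(E)=\TV(1_E)$, denote the outer normal by $\nu_E$, and identify sets that differ by a null set. The level-set $U^{(t)}$ of $u$ is $\{u\ge t\}$ for $t>0$ and $\{u\le t\}$ for $t<0$. The symbol $\lesssim$ stands for an inequality up to a constant factor.

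The space $X_s$ of functions on $\R$ is defined as follows.
\begin{itemize}
\item For $0<s<1/2$ let $q=3-2s$. Then $X_s=W^{(1+2s)/q,\,q}(\R)$ consists of the $b\in L^q$ with
\begin{equation}\label{eq:Xsub}
\iint\frac{|b(x+h)-b(x)|^{q}}{|h|^{2+2s}}\dd x\dd h<\infty.
\end{equation}
\item $X_{1/2}$ is the Hilbert space with norm $\|b\|^2_{X_{1/2}}=\int\frac{1+\xi^2}{\log(2+|\xi|)}|\hat b(\xi)|^2\dd\xi$.
\item For $s>1/2$, $X_s=H^{s+1/2}(\R)$.
\end{itemize}
By Plancherel's theorem, $\|b\|_{X_{1/2}}^2$ is comparable to
\begin{equation}\label{eq:Xcrit}
\|b\|_{L^2}^2+\iint\frac{|b(x+h)-b(x)|^2}{|h|^3\log^2(2+1/|h|)}\dd x\dd h .
\end{equation}
Indeed, for $|\xi|\ge2$ the integral of $|e^{i\xi h}-1|^2$ against this kernel is comparable to $\xi^2/\log|\xi|$ on $|h|<1/|\xi|$, and is $O(\xi^2/\log^2|\xi|)$ on the complement. Note that $H^1\subset X_{1/2}\subset H^\sigma$ for all $\sigma<1$.

\section{Source condition and calibrations}\label{sec:sc}
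From now on $A$ has order $s$.

\begin{lemma}\label{lem:range}
There are bounded linear maps $S:L^2(\Sigma)\to H^s(\R^2)$ and $S':H^s(\R^2)\to L^2(\Sigma)$ with $A^*p=(Sp)|_\Omega$ and $A^*S'v=v|_\Omega$. In particular, $\mathcal R(A^*)=H^s(\R^2)|_\Omega$.
\end{lemma}
\begin{proof}
By \eqref{eq:order}, $A$ extends to an isomorphism $\bar A$ from the closure of $L^2(\Omega)$ in $H^{-s}(\R^2)$ onto a closed subspace of $L^2(\Sigma)$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto these two spaces. Take for $S$ and $S'$ the transposes of $\bar A\Pi$ and $\bar A^{-1}\Pi'$.
\end{proof}

We use three facts from \cite[Proposition 3]{CDPP} and \cite[Sections 2 and 3]{IMS}. First, $v\in\partial\TV(u)$ if and only if $v\in\partial\TV(0)$ and $\int vu=\TV(u)$. Second, $u$ minimizes \eqref{eq:primal} if and only if
\begin{equation}\label{eq:opt}
A^*p\in\partial\TV(u)\quad\text{for }p=(f+w-Au)/\alpha .
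\end{equation}
Third,
\begin{equation}\label{eq:slice}
v\in\partial\TV(u)\quad\Longrightarrow\quad\sgn(t)\,v\in\partial\TV(1_{U^{(t)}})\quad\text{for all }t\ne0 .
\end{equation}
If $v\in\partial\TV(1_F)$, then $F$ minimizes $E\mapsto\per(E)-\int_Ev$ among subsets of $\Omega$. We then say that $v$ is a \emph{variational curvature} of $F$. To produce such functions we use the classical device of calibrations.

\begin{lemma}\label{lem:calib}
Let $z\in C_c(\Omega;\R^2)$ satisfy $|z|\le1$ and $\div z\in L^2$. Then $\div z\in\partial\TV(0)$, and for every $C^1$ set $E\Subset\Omega$,
\begin{equation}\label{eq:calib}
\per(E)-\int_E\div z=\int_{\partial E}(1-z\cdot\nu_E)\dd\mathcal H^1 .
\end{equation}
In particular, $\div z\in\partial\TV(1_E)$ if $z=\nu_E$ on $\partial E$.
\end{lemma}
\begin{proof}
Both claims hold for the mollifications of $z$. These converge uniformly, and their divergences converge in $L^2$.
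\end{proof}

\section{Characterization and convergence of level-sets}\label{sec:main}
The statements require two definitions.

\begin{definition}
Let $F\Subset\Omega$ be a $C^1$ set. A \emph{chart} of $F$ is a square $Q=(-r,r)^2\Subset\Omega$, in some orthonormal coordinates $(x,y)$, such that $F$ coincides with $\{y<g(x)\}$ near $\overline Q$. Here $g$ is $C^1$, with $|g|<r/2$ and $|g'|<1/2$ on $[-r,r]$. We write
\[
b=-\frac{g'}{\sqrt{1+g'^2}},\qquad\text{so that}\qquad\nu_F=\big(b,\sqrt{1-b^2}\big)
\]
and the curvature is $b'$. We say that $F$ is \emph{of class} $X_s$ if $\nu_F$, as a function of arclength on each component of $\partial F$, is locally in $X_s$.
\end{definition}

It is equivalent to require that $b$, or $g'$, be locally in $X_s$ on $(-r,r)$ in every chart. For $s\le1/2$ this holds because local finiteness of \eqref{eq:Xsub} and \eqref{eq:Xcrit} is preserved by bi-Lipschitz changes of variable and by composition with Lipschitz functions. For $s>1/2$ it follows from Theorem \ref{th:comp}. When $s=1/2$, the periodic version of \eqref{eq:Xcrit}, applied to the tangent angle, shows that the condition is \eqref{eq:log}.

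\begin{definition}
We say that $F_n\to F$ \emph{in} $C^1$ if $\partial F_n\to\partial F$ in the Hausdorff distance $d_H$ and each chart of $F$ is a chart of $F_n$ for large $n$, with $g_n\to g$ in $C^1([-r,r])$. The convergence is \emph{weak} (resp.\ \emph{strong}) \emph{in} $X_s$ if, in addition, $\zeta b_n\to\zeta b$ weakly (resp.\ strongly) in $X_s$ for every chart and every $\zeta\in C_c^\infty(-r,r)$.
\end{definition}

\begin{theorem}\label{th:main}
Let $A$ have order $s>0$, and let $F\Subset\Omega$ have positive measure. The following are equivalent:
\begin{itemize}
\item[(a)] $1_F$ satisfies the source condition \eqref{eq:sc};
\item[(b)] $F$ is a level-set of the minimizer of \eqref{eq:primal} for some data and some $\alpha>0$;
\item[(c)] $F$ is a $C^1$ set of class $X_s$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:conv}
Let $A$ have order $1/2$, let $\udag$ satisfy \eqref{eq:sc}, and let $f=A\udag$. Suppose that $\alpha_n\to0^+$ and $\|w_n\|\le K\alpha_n$ for some constant $K$, and let $u_n$ be the corresponding minimizers of \eqref{eq:primal}. Fix $t\neq0$ such that $|\{\udag=t\}|=0$ and the $t$ level-set $F$ of $\udag$ satisfies $F\Subset\Omega$, $|F|>0$. Then the level-sets $U_n^{(t)}$ of $u_n$ have these properties:
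\begin{itemize}
\item[(i)] $U_n^{(t)}\to F$ in $C^1$ and weakly in $X_{1/2}$.
\item[(ii)] If $\|w_n\|/\alpha_n\to0$, the convergence is strong in $X_{1/2}$.
\item[(iii)] If $\udag=1_F$, so that $0<t<1$, there is a constant $C$ such that for large $n$
\[
d_H\big(\partial U_n^{(t)},\partial F\big)\le C\alpha_n^{3/4}.
\]
\end{itemize}
\end{theorem}

For noise level $\delta$ and $\alpha$ proportional to $\delta$, part (iii) is the rate $\delta^{3/4}$. Section \ref{sec:sharp} shows that (i) and (iii) cannot be improved.

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proofmain}
The work is contained in two local statements, whose proofs are deferred to Section \ref{sec:local}. Given a chart and a function $v$ on $\R^2$, we extend $g$ from $[-r,r]$ by constants and flatten the boundary:
\begin{equation}\label{eq:shear}
V(x,\tau)=v(x,g(x)+\tau).
\end{equation}
This shear is bi-Lipschitz, so it changes $H^\sigma$ norms with $0\le\sigma\le1$ by at most an absolute factor. We also set $N_k=2^{2^k}$, so that $N_{k+1}=N_k^2$.

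\begin{lemma}\label{lem:nec}
Let $F\Subset\Omega$ be a $C^1$ set with a variational curvature $v\in H^s(\R^2)$. Then in every chart $b$ is locally in $X_s$. If $s=1/2$ and $\zeta\in C_c^\infty(-r,r)$, then for $k\ge k_0$
\begin{equation}\label{eq:tail}
\int_{|\xi|\ge N_k}\frac{\xi^2\,|\widehat{\zeta b}|^2}{\log|\xi|}\le C\int_{|(\xi,\eta)|\ge N_{k-1}}|(\xi,\eta)|\,|\hat V|^2+C2^{-k}\big(1+\|V\|_{H^{1/2}}^2\big),
\end{equation}
where $C$ and $k_0$ depend only on $r$ and $\zeta$.
\end{lemma}

\begin{lemma}\label{lem:suf}
Let $g\in C^1_c(\R)$ with $g'\in X_s$. On some strip $\{|y-g(x)|<\tau_0\}$ there is a continuous unit vector field $z$, equal to the upward normal on the graph of $g$, with $z$ and $\div z$ in $H^s_\loc$. If $s=1/2$, then $\tau_0^{-1}$ and these local norms are bounded in terms of $\|g'\|_{X_{1/2}}$, and there is $G\in L^4(\R)$ with
\begin{equation}\label{eq:G}
|z(x,g(x)+\tau)-z(x,g(x))|\le|\tau|^{1/2}G(x)\qquad\text{for }|\tau|<\tau_0 .
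\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $A^*p\in\partial\TV(1_F)$, then by \eqref{eq:opt} $1_F$ is the minimizer for the data $A1_F+\alpha p$. Thus (a) implies (b). The converse follows from \eqref{eq:opt} and \eqref{eq:slice}.

Assume (a). By Lemma \ref{lem:range}, $F$ has a variational curvature in $H^s(\R^2)$, hence in some $L^\mu$ with $\mu>2$. Theorem \ref{th:reg} shows that $F$ is $C^1$, and Lemma \ref{lem:nec} gives (c).

Assume (c). Around each point of $\partial F$, take a chart centered at that point, multiply $g$ by a cutoff equal to $1$ near $0$, and apply Lemma \ref{lem:suf}. Then shrink the square until the cutoff equals $1$ on its base and its closure lies in the strip. Choose finitely many such squares $Q_i$, with fields $z_i$, so that the concentric squares $Q_i'$ of half the size cover $\partial F$. Choose nonnegative $\theta_i\in C_c^\infty(Q_i)$ with $\inf_{Q_i'}\theta_i>0$, $\sum\theta_i\le1$, and $\sum\theta_i=1$ near $\partial F$. The field
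\begin{equation}\label{eq:glue}
z=\sum_i\theta_iz_i
\end{equation}
satisfies $|z|\le1$, equals $\nu_F$ on $\partial F$, and has $\div z=\sum(\theta_i\div z_i+\nabla\theta_i\cdot z_i)\in H^s(\R^2)$. Lemmas \ref{lem:range} and \ref{lem:calib} give (a).
\end{proof}

\subsection{Proof of Theorem \ref{th:conv}}
We start from the estimate of \cite{BO}. Take any $p$ with $A^*p\in\partial\TV(\udag)$ and let $D_n=\TV(u_n)-\int u_nA^*p\ge0$. Comparing $u_n$ with $\udag$ in \eqref{eq:primal} gives
\[
\tfrac12\|Au_n-f\|^2+\alpha_nD_n\le\langle w_n-\alpha_np,\,Au_n-f\rangle\le(K+\|p\|)\,\alpha_n\|Au_n-f\| ,
\]
and therefore
\begin{equation}\label{eq:apriori}
\|u_n-\udag\|_{H^{-1/2}}\lesssim\|Au_n-f\|\lesssim\alpha_n,\qquad D_n\lesssim\alpha_n .
\end{equation}
The same comparison bounds $\TV(u_n)$, so $u_n\to\udag$ in $L^1(\Omega)$. Moreover, $p_n=(f+w_n-Au_n)/\alpha_n$ is bounded. Hence $v_n=Sp_n$, whose restriction to $\Omega$ lies in $\partial\TV(u_n)$, is bounded in $H^{1/2}(\R^2)\subset L^4(\R^2)$.

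\begin{proof}[Proof of (i)]
The sets $F_n=U_n^{(t)}$ have variational curvatures $\sgn(t)v_n$, and $|F_n\Delta F|\to0$ because $|\{\udag=t\}|=0$. Take a smooth open set $D$ with $F\Subset D\Subset\Omega$. By Theorem \ref{th:reg}, for large $n$ the boundary $\partial F_n$ avoids a fixed tubular neighborhood of $\partial D$. By convergence in measure, so does $F_n$. Comparing $F_n$ with $F_n\cap D$ then gives
\[
\per(F_n\setminus D)\le\int_{F_n\setminus D}|v_n|\lesssim|F_n\setminus D|^{3/4}.
\]
Since $|F_n\setminus D|\to0$, the relative isoperimetric inequality in $\Omega$ forces $F_n\subset D$ for large $n$.

Now fix a chart of $F$. By Theorem \ref{th:reg}, near $\overline Q$ the curve $\partial F_n$ is uniformly close to the graph of $g$, and its normal is uniformly close to that of the graph. Each vertical segment across the square thus starts inside $F_n$, ends outside, and can cross $\partial F_n$ only outwards. It therefore crosses exactly once, which proves that $F_n\to F$ in $C^1$. Finally, \eqref{eq:tail} with $k=k_0$ and the bound $|b_n|\le1$ show that $\zeta b_n$ is bounded in $X_{1/2}$, so it converges weakly to $\zeta b$.
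\end{proof}

\begin{proof}[Proof of (ii)]
By \cite[Proposition 3 and Section 3.3]{IMS}, $p_n$ converges strongly, and so does $v_n$ in $H^{1/2}$. The shears \eqref{eq:shear} associated with $g_n$ are uniformly bi-Lipschitz and converge uniformly. They therefore converge strongly as operators on $H^{1/2}$: on $C_c^\infty$ this follows by interpolation between $L^2$ and $H^1$, and in general by density. Hence the flattened curvatures $V_n$ converge in $H^{1/2}$, and the right side of \eqref{eq:tail} tends to zero as $k\to\infty$, uniformly in $n$. Together with $\zeta b_n\to\zeta b$ in $L^2$, this gives strong convergence in $X_{1/2}$.
\end{proof}

\begin{proof}[Proof of (iii)]
By Theorem \ref{th:main}, we may choose $p$ with $A^*p=\div z$, where $z$ is the field \eqref{eq:glue}. The coarea formula gives
\[
D_n=\int_\R\Big(\per(U_n^{(t')})-\sgn(t')\int_{U_n^{(t')}}\div z\Big)\dd t',
\]
and the integrand is nonnegative. By \eqref{eq:apriori} there are levels $t_n^-\in(t/2,t)$ and $t_n^+\in(t,(1+t)/2)$ at which it is $O(\alpha_n)$. Let $E_n$ be the level-set at either of them. Since $|E_n\Delta F|\to0$, the proof of (i) shows that $E_n\to F$ in $C^1$. Fix one of the charts $Q_i$, write $\partial E_n$ there as the graph of $g+\phi$, and let $J=(-r/2,r/2)$.

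\emph{Estimate of $\phi$.} Let $\psi=\zeta\phi$, where $\zeta\in C_c^\infty(-r,r)$, $0\le\zeta\le1$, and $\zeta=1$ on $J$. In the flattened coordinates, define
\[
\Psi(x,\tau)=\big(\min\{\tau,\psi(x)-\tau\}\big)^+-\big(\min\{-\tau,\tau-\psi(x)\}\big)^+ .
\]
This function is Lipschitz uniformly in $n$, satisfies $|\Psi|\le|\tau|$, and vanishes unless $\tau$ lies between $0$ and $\psi(x)$. Lemma \ref{lem:weight} gives $\|\Psi\|_{H^{1/2}}\lesssim\|\psi\|_{L^2}$, while $\int|\Psi|=\frac14\|\psi\|_{L^2}^2$. Now view $\Psi$ in the original coordinates. It is positive only on $E_n\setminus F$, where $u_n-1_F\ge t/2$, and negative only on $F\setminus E_n$, where $u_n-1_F\le-(1-t)/2$. By \eqref{eq:apriori},
\[
\|\psi\|_{L^2}^2\lesssim\int(u_n-1_F)\Psi\lesssim\alpha_n\|\psi\|_{L^2},\qquad\text{so}\qquad\|\phi\|_{L^2(J)}\lesssim\alpha_n .
\]

\emph{Estimate of $\phi'$.} For any unit vector $\nu$ we have $1-z\cdot\nu\ge\theta_i(1-z_i\cdot\nu)=\frac12\theta_i|z_i-\nu|^2$. Hence \eqref{eq:calib} gives $\int_{\partial E_n\cap Q_i'}|z_i-\nu_{E_n}|^2\lesssim\alpha_n$. By \eqref{eq:G},
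\[
|\phi'(x)|\lesssim|(\nu_{E_n}-z_i)(x,g(x)+\phi(x))|+|\phi(x)|^{1/2}G(x),
\]
and so $\|\phi'\|^2_{L^2(J)}\lesssim\alpha_n+\|\phi\|_{L^2(J)}\|G\|_{L^4}^2\lesssim\alpha_n$.

Combining the two estimates,
\[
\|\phi\|_{L^\infty(J)}^2\lesssim\|\phi\|_{L^2(J)}^2+\|\phi\|_{L^2(J)}\|\phi'\|_{L^2(J)}\lesssim\alpha_n^{3/2}.
\]
In each $Q_i'$ the graph of $\partial U_n^{(t)}$ lies between the graphs for the levels $t_n^\pm$. For large $n$ these squares cover both $\partial F$ and $\partial U_n^{(t)}$, which finishes the proof.
\end{proof}

\section{The local estimates: proof of Lemmas \ref{lem:nec} and \ref{lem:suf}}\label{sec:local}
As in \cite{SS2}, minimality enters through comparison with other graphs. In the setting of Lemma \ref{lem:nec}, every Lipschitz $\phi$ with compact support in $(-r,r)$ and $|\phi|<r/2$ satisfies
\begin{equation}\label{eq:min}
\int\Big(\sqrt{1+(g'+\phi')^2}-\sqrt{1+g'^2}\Big)\dd x\ge\int\!\!\int_0^{\phi(x)}V(x,\tau)\dd\tau\dd x .
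\end{equation}
The left side is at most $-\int b\phi'+\frac12\int\phi'^2$. Taking $\phi=-\eps\psi$, with $\psi\in C_c^\infty(-r,r)$, $\eps>0$ and $\eps|\psi|<r/2$, we obtain
\begin{equation}\label{eq:EL}
\langle b',\psi\rangle\le\frac\eps2\|\psi'\|_{L^2}^2+L(V),\qquad L(W):=\int\psi(x)\int_0^1W(x,-\theta\eps\psi(x))\dd\theta\dd x .
\end{equation}

For $s\le1/2$, the fields constructed below are continuous, and $C^1$ away from the graph of $g$. If the pointwise divergence of such a field is locally integrable, it is also the distributional divergence. To see this, apply the divergence theorem on $\{|y-g(x)|>\eps\}$ and let $\eps\to0$.

\subsection{The case \texorpdfstring{$s=1/2$}{s=1/2}}
Here one cannot let $\eps\to0$ in \eqref{eq:EL}. Instead we tie $\eps$ to the frequency of $\psi$. The frequency blocks $[N_k,N_{k+1})$ are so long that all error terms become negligible.

\begin{proof}[Proof of Lemma \ref{lem:nec}]
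Let $V_j$ be the part of $V$ with frequencies $N_j\le|(\xi,\eta)|<N_{j+1}$, and put $c_j=\|V_j\|_{H^{1/2}}$ and $M=\|V\|_{H^{1/2}}$. Let $P_k$ be the projection of functions of $x$ onto the frequencies $N_k\le|\xi|<N_{k+1}$. Fix $k$ and write $N=N_k$. Take a real $\psi_0=P_k\psi_0$ with $\|\psi_0\|_{L^2}=1$, and set
\[
\psi=\zeta\psi_0,\qquad\eps=N^{-6}.
\]
Then $\|\psi\|_{L^1}+\|\psi\|_{L^2}\lesssim1$, $\|\psi\|_{L^\infty}\lesssim N$ and $\|\psi'\|_{L^2}\lesssim N^2$. So \eqref{eq:EL} applies for $k\ge k_0$, and its first term is $O(N^{-2})$. Split
\[
V=V_{\rm low}+\sum_{j=k-1}^{k+2}V_j+V_{\rm high},
\]
where $V_{\rm low}$ has frequencies below $N^{1/2}$ and $V_{\rm high}$ has frequencies at least $N^8$.

\emph{High frequencies.} The functional $L$ is $\eps^{-1}$ times a signed integral over a region of area $\eps\|\psi\|_{L^1}$. Hence
\[
|L(V_{\rm high})|\lesssim\eps^{-1/2}\|V_{\rm high}\|_{L^2}\lesssim N^3N^{-4}M .
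\]

\emph{Low frequencies.} The Cauchy--Schwarz inequality in Fourier space gives $\|V_{\rm low}\|_{C^1}\lesssim N^{3/4}M$. Replacing $V_{\rm low}(x,\tau)$ by $V_{\rm low}(x,0)$ in $L$, and using $\|\psi_0\|_{H^{-1}}\lesssim N^{-1}$, we find
\[
|L(V_{\rm low})|\lesssim\|\psi_0\|_{H^{-1}}\|\zeta V_{\rm low}(\cdot,0)\|_{H^1}+\eps\|\psi\|_{L^2}^2\|V_{\rm low}\|_{C^1}\lesssim N^{-1/4}M .
\]

\emph{The remaining four blocks.} For each $x$, the function $V_j(x,\cdot)$ has frequencies $|\eta|\le N_{j+1}$. Therefore
\[
\sup_\tau|V_j(x,\tau)|^2\lesssim\|V_j(x,\cdot)\|_{H^{1/2}(\R)}^2\int_{|\eta|\le N_{j+1}}\frac{\dd\eta}{1+|\eta|}\lesssim2^j\|V_j(x,\cdot)\|^2_{H^{1/2}(\R)} .
\]
Integrating in $x$ gives $|L(V_j)|\lesssim2^{j/2}c_j$.

Taking the supremum over $\psi_0$ in \eqref{eq:EL}, we arrive at
\[
2^{-k}\|P_k(\zeta b')\|_{L^2}^2\lesssim\sum_{j=k-1}^{k+2}c_j^2+2^{-k}(1+M^2).
\]
The same bound holds for $(\zeta b)'=\zeta b'+\zeta'b$, because $\|\zeta'b\|_{L^2}\lesssim1$. On the $k$-th block $\log|\xi|$ is comparable to $2^k$, so summing over the blocks proves \eqref{eq:tail}. In particular $\zeta b\in X_{1/2}$.
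\end{proof}

For the converse, each Fourier mode of the normal is extended off the graph by the classical logarithmic cutoff, which shows that points have zero $H^{1/2}(\R)$ capacity. The decimal exponents below are just one convenient choice.

\begin{proof}[Proof of Lemma \ref{lem:suf}]
By \eqref{eq:Xcrit} we have $b\in X_{1/2}$, and $\sup|b|<1$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1.05]$ and $\chi=1$ on $[1.1,\infty)$. With $\Lambda=2+|\xi|$, define $a(x,\tau)$ through its Fourier transform in $x$:
\[
\hat a(\xi,\tau)=m(\xi,\tau)\,\hat b(\xi),\qquad m(\xi,\tau)=\chi\Big(\frac{\log(1/|\tau|)}{\log\Lambda}\Big),\qquad m(\xi,0)=1 .
\]
The function $a$ is real, and smooth for $\tau\ne0$. The multipliers $1-m$, $\tau\partial_\tau m$ and $\tau^2\partial_\tau^2m$ are bounded and vanish unless $\Lambda\ge|\tau|^{-1/1.1}$. Since $b\in H^{0.99}$, it follows that for $0<|\tau|\le1$, $j=0,1,2$ and $0\le\sigma\le0.9$,
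\begin{equation}\label{eq:a}
\|\tau^j\partial_\tau^j(a-b)(\cdot,\tau)\|_{H^\sigma(\R)}\lesssim|\tau|^{(0.99-\sigma)/1.1}\le|\tau|^{0.9-\sigma}.
\end{equation}
As $H^{0.6}(\R)\subset L^\infty$, the function $a$ is continuous, and $|a|$ stays away from $1$ for $|\tau|\le\tau_0$ if $\tau_0\le1$ is small. On this strip define
\[
z(x,y)=\big(a,\sqrt{1-a^2}\big)(x,y-g(x)).
\]
Let $T(a)=a/\sqrt{1-a^2}$, so that $g'=-T(b)$. In the coordinates $(x,\tau)$, the chain rule gives
\[
\div z=\partial_xa-R,\qquad R=\big(T(a)-T(b)\big)\,\partial_\tau a .
\]
Since the shear preserves $H^{1/2}$, it suffices to estimate $a$, $\partial_xa$ and $R$ in these coordinates.

\emph{The linear term.} We have $\|m(\xi,\cdot)\|_{L^2}^2\le2\Lambda^{-1.05}$. The squared $\dot H^{1/2}(\R)$ seminorm of $m(\xi,\cdot)$ is controlled by the Dirichlet integral of its radial extension to the plane, which equals
\[
2\pi\int_0^\infty|\partial_\tau m|^2\,\tau\dd\tau=\frac{2\pi\|\chi'\|_{L^2}^2}{\log\Lambda}.
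\]
Therefore
\[
\|a\|_{H^{1/2}(\R^2)}^2+\|\partial_xa\|_{H^{1/2}(\R^2)}^2\lesssim\int\Lambda^2|\hat b|^2\Big(\Lambda^{-0.05}+\frac1{\log\Lambda}\Big)\dd\xi\lesssim\|b\|_{X_{1/2}}^2 .
\]
In particular $z\in H^{1/2}_\loc$, because $z$ is a Lipschitz function of $a$.

\emph{The quadratic term.} Write $T(a)-T(b)=(a-b)\int_0^1T'(b+\theta(a-b))\dd\theta$. The last integral differs from $1$ by a function that is bounded in the algebra $H^{0.6}(\R)$, uniformly in $\tau$. Hence \eqref{eq:a} with $\sigma=0.6$ gives
\[
\|R(\cdot,\tau)\|_{H^{0.6}}\lesssim|\tau|^{0.3}|\tau|^{-0.7}=|\tau|^{-0.4},
\]
which is square integrable in $\tau$. This provides half a derivative in $x$. Next, $\partial_\tau R=T'(a)(\partial_\tau a)^2+(T(a)-T(b))\partial_\tau^2a$. Estimating one factor of each product in $L^\infty$ and the other in $L^2$, we get
\[
\|R(\cdot,\tau)\|_{L^2}\lesssim|\tau|^{0.2},\qquad\|\partial_\tau R(\cdot,\tau)\|_{L^2}\lesssim|\tau|^{-0.8}.
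\]
After multiplying $R$ by a cutoff in $\tau$, the function $\tau\mapsto\|R(\cdot,\tau+h)-R(\cdot,\tau)\|_{L^2}$ is therefore $O(|h|^{0.2})$ in $L^\infty$ and $O(|h|)$ in $L^1$. The integral of its square is $O(|h|^{1.2})$, which is integrable against $h^{-2}\dd h$ near $0$. This provides half a derivative in $\tau$, and so $R\in H^{1/2}_\loc$. All constants depend only on a bound for $\|g'\|_{X_{1/2}}$, which also controls $\|g'\|_{L^\infty}$.

Finally, \eqref{eq:G} holds with $G(x)=C\|\partial_\tau a(x,\cdot)\|_{L^2(-1,1)}$. By Minkowski's inequality, the embedding $H^{1/4}(\R)\subset L^4$ and \eqref{eq:a}, we have $\|G\|_{L^4}^2\lesssim\int_{-1}^1|\tau|^{-0.7}\dd\tau<\infty$.
\end{proof}

\subsection{The case \texorpdfstring{$s<1/2$}{s<1/2}}
Now the relevant layer is as thick as the oscillation of the boundary itself, which is the source of the exponent $q=3-2s$. We write $I(x,\ell)=(x-\ell,x+\ell)$.

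\begin{proof}[Proof of Lemma \ref{lem:nec}]
Fix a compact interval $J\subset(-r,r)$ and $\ell_0>0$ such that $I(x,\ell_0)\Subset(-r,r)$ for $x\in J$. For $x\in J$, $\ell\le\ell_0$ and $I=I(x,\ell)$, let $(g')_I$ be the mean of $g'$ on $I$ and
\[
\beta(x,\ell)^2=\frac1{2\ell}\int_I|g'-(g')_I|^2 .
\]
Apply \eqref{eq:min} with the $\phi$ that replaces $g$ by its chord on $I$. Then $|\phi|\le\ell\beta<r/2$, and uniform convexity of $\sqrt{1+(\cdot)^2}$ on $[-1/2,1/2]$ gives
\[
\ell\beta^2\lesssim\int_I\int_{-\ell\beta}^{\ell\beta}|V|\dd\tau\dd x'.
\]
Let $W(\cdot,H)$ be the Hardy--Littlewood maximal function of $\frac1H\int_{-H}^H|V(\cdot,\tau)|\dd\tau$. If $0<\ell\beta\le H\le2\ell\beta$, the last inequality implies $\beta^2\lesssim HW(x,H)$, and hence $\ell^2\ge cH/W(x,H)$ for a constant $c>0$. We have $\beta^q\ell^{-2-2s}=(\ell\beta)^q\ell^{-5}$, and $(\ell\beta)^q$ is a constant multiple of $\int_{\ell\beta}^{2\ell\beta}H^{q-1}\dd H$. By Fubini's theorem,
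\[
\int_0^{\ell_0}\frac{\beta(x,\ell)^q}{\ell^{2+2s}}\dd\ell\lesssim\int_0^\infty H^{q-1}\int_{\ell^2\ge cH/W(x,H)}\frac{\dd\ell}{\ell^5}\dd H\lesssim\int_0^\infty\frac{W(x,H)^2}{H^{2s}}\dd H .
\]
We integrate in $x$ and use the maximal theorem and Hardy's inequality for averages. We then apply the fractional Hardy inequality on each vertical line, which is valid since $s<1/2$. The result is
\begin{equation}\label{eq:beta}
\int_J\int_0^{\ell_0}\frac{\beta^q}{\ell^{2+2s}}\dd\ell\dd x\lesssim\iint\frac{V^2}{|\tau|^{2s}}\dd\tau\dd x\lesssim\|V\|_{H^s}^2 .
\end{equation}
The passage from mean oscillations to differences is standard, cf.\ \cite{Dor}. For $x,x+h\in J$ and $2|h|\le\ell_0$, telescoping the means gives
\[
|g'(x+h)-g'(x)|\lesssim\sum_{j\ge0}\big(\beta(x,2^{1-j}|h|)+\beta(x+h,2^{1-j}|h|)\big).
\]
By \eqref{eq:beta}, the $j$-th term has norm $O(2^{-j(1+2s)/q})$ in $L^q(|h|^{-2-2s}\dd x\dd h)$. Hence $g'$ is locally in $X_s$.
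\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:suf}]
We foliate each side of the graph by smoothed copies of it, and take the normal to the leaves. Assume $g\not\equiv0$, the other case being trivial. For an interval $I$ let
\[
\omega(I)=\sum_{j\ge0}2^{-j}\osc_{2^jI}g',\qquad\omega(x,\ell)=\omega(I(x,\ell)),
\]
where $2^jI$ is the concentric dilate. This quantity is positive, bounded and nondecreasing in $I$. It satisfies $\omega(2I)\le2\omega(I)$ and tends to zero uniformly with $|I|$. We claim that
\begin{equation}\label{eq:omega}
\int_\R\int_0^\infty\frac{\omega(x,\ell)^q}{\ell^{2+2s}}\dd\ell\dd x<\infty .
\end{equation}
Morrey's inequality in $W^{(1+s)/q,q}(I)$ reads
\[
(\osc_Ig')^q\lesssim|I|^s\iint_{I\times I}\frac{|g'(x_1)-g'(x_2)|^q}{|x_1-x_2|^{2+s}}\dd x_1\dd x_2 .
\]
With Fubini's theorem and \eqref{eq:Xsub}, it gives \eqref{eq:omega} for the term $j=0$ of $\omega$. By scaling, the norm of the $j$-th term is $2^{-j}2^{j(1+2s)/q}$ times the norm of that term. These factors are summable because $1+2s<q$, which proves the claim.

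Let $\rho$ be a smooth probability density supported in $(1,2)$, and set
\[
\tilde\omega(x,\ell)=\iint\omega\big((x-\theta\ell,\,x+\theta'\ell)\big)\rho(\theta)\rho(\theta')\dd\theta\dd\theta' .
\]
Then $\omega\le\tilde\omega\le2\omega$ and $\tilde\omega$ is nondecreasing in $\ell$. Using the endpoints of the interval as integration variables, one sees that $\tilde\omega$ is smooth and $|\partial^k\tilde\omega|\lesssim\omega\ell^{-k}$, where $\partial^k$ is any derivative of order $k$ in $(x,\ell)$.

Let $g_\ell$ be the convolution of $g$ with an even mollifier of radius $\ell$. This operation reproduces affine functions. Subtracting the tangent line at $x$, we find
\[
|g_\ell-g|\le\ell\omega,\quad|\partial_xg_\ell-g'|\le\omega,\quad|\partial_\ell g_\ell|\le\omega,\quad|\partial^kg_\ell|\lesssim\omega\ell^{1-k}\ \ (k=2,3).
\]
The function $Y(x,\ell)=g_\ell(x)+2\ell\tilde\omega(x,\ell)$ therefore satisfies
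\[
\ell\omega\le Y-g\le5\ell\omega,\quad|\partial_xY-g'|\lesssim\omega,\quad\omega\le\partial_\ell Y\lesssim\omega,\quad|\partial^kY|\lesssim\omega\ell^{1-k}\ \ (k=2,3).
\]
Thus $(x,\ell)\mapsto(x,Y(x,\ell))$ is a diffeomorphism of $\R\times(0,\infty)$ onto $\{y>g(x)\}$. Its Jacobian is comparable to $\omega$, and the distance $d$ from $(x,Y)$ to the graph of $g$ is comparable to $\ell\omega$. At the point $(x,Y(x,\ell))$ define
\[
z=\frac{(-\partial_xY,1)}{\sqrt{1+(\partial_xY)^2}},\qquad\text{so that}\qquad\div z=-\frac{\partial_x^2Y}{(1+(\partial_xY)^2)^{3/2}} .
\]
Below the graph, do the same with $g_\ell-2\ell\tilde\omega$. As a point approaches the graph, $\ell$ tends to zero, so $z$ extends continuously by the normal.

The Cartesian gradient of a function $\Phi(x,\ell)$ is $O(|\partial_x\Phi|+|\partial_\ell\Phi|/\omega)$. It follows that
\[
|z|+d\,|\nabla z|\lesssim1,\qquad|\div z|+d\,|\nabla\div z|\lesssim\omega/\ell .
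\]
The weight $d^{-2s}$ is locally integrable, and
\[
\int\big(|\div z|+d\,|\nabla\div z|\big)^2d^{-2s}\lesssim\iint\Big(\frac\omega\ell\Big)^2(\ell\omega)^{-2s}\,\omega\dd\ell\dd x,
\]
which is the finite integral \eqref{eq:omega}. Lemma \ref{lem:weight}, applied after multiplication by a cutoff, shows that $z$ and $\div z$ are in $H^s_\loc$.
\end{proof}

\subsection{The case \texorpdfstring{$s>1/2$}{s>1/2}}
In this range traces exist and the usual arguments apply.

\begin{proof}[Proof of Lemma \ref{lem:nec}]
We have $V\in H^\sigma$ with $\sigma=\min\{s,1\}>1/2$. Hence $V(x,\cdot)$ is continuous for almost every $x$, and $\sup_\tau|V(\cdot,\tau)|\in L^2(\R)$. Letting $\eps\to0$ in \eqref{eq:EL} for $\pm\psi$ gives $b'=V(\cdot,0)$ on $(-r,r)$. By the trace theorem $b\in H^{\sigma+1/2}_\loc$, and so $g\in H_\loc^{\sigma+3/2}$. Theorem \ref{th:comp} then shows that $V$ is locally in $H^{\min\{s,\sigma+3/2\}}$ on $(-r,r)\times\R$. After finitely many repetitions we reach $b\in H^{s+1/2}_\loc$.
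\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:suf}]
The function $\arcsin b\in H^{s+1/2}(\R)$ is the trace of some $\Theta\in H^{s+1}(\R^2)$. Set $z(x,y)=(\sin\Theta,\cos\Theta)(x,y-g(x))$. Since $g\in H^{s+3/2}$, Theorem \ref{th:comp} gives $z\in H^{s+1}_\loc$.
\end{proof}

\section{Examples and discussion}\label{sec:ex}
\subsection{The Radon transforms}
The classical Radon transform has order $1/2$ on every bounded domain \cite[Theorem II.5.1]{Nat}. So does the circular Radon transform with centers on the unit circle, on $\Omega=B(0,1-\eps)$. Indeed, the two-sided estimate of \cite[Propositions 3.80 and 3.81]{SGGHL}, recalled in \cite[Section 5.1]{IMS}, compares $\|Au\|$ with the norm of $u$ in the dual of $W^{1/2,2}(B(0,1))$, and this is equivalent to $\|u\|_{H^{-1/2}(\R^2)}$. The two transforms therefore admit the same shapes, namely those satisfying \eqref{eq:log}.

To see the logarithm at work, take $|\lambda_k|\le1$ and a small $\rho_0>0$, and let $F$ be bounded by the polar curve
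\[
\rho(\theta)=\rho_0\Big(1+\sum_{k\ge1}\lambda_k4^{-k}\cos(2^k\theta)\Big).
\]
By \eqref{eq:Xcrit}, $F$ is of class $X_{1/2}$ exactly when $\rho'$ is locally in $X_{1/2}$, that is, when $\sum\lambda_k^2/k<\infty$.
\begin{itemize}
\item For $\lambda_k=k^{-1/2}$ the source condition holds. Yet the curvature is not a measure, because the coefficients of a lacunary Fourier series of a measure are square summable.
\item For $\lambda_k=1$ the source condition fails, although $\partial F$ is $C^{1,\gamma}$ for every $\gamma<1$.
\end{itemize}

\begin{remark}
By Sobolev embedding, sets of class $X_s$ are $C^{1,2s/(3-2s)}$ for $s<1/2$, and $C^{1,\gamma}$ for all $\gamma<1/2$ when $s=1/2$. The exponent that follows from \cite{SS2} and $H^s\subset L^{2/(1-s)}$ is $2s/(3-s)$. Our exponents are optimal: for $s\le1/2$ and $0<\gamma<1$, the derivative of $|x|^{1+\gamma}$ is locally in $X_s$ exactly when $\gamma>2s/(3-2s)$.
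\end{remark}

\subsection{Optimality of the convergence results}\label{sec:sharp}
Let $A$ have order $1/2$. We use the following consequence of \eqref{eq:opt}. If $A^*p\in\partial\TV(u)$, then $u$ minimizes \eqref{eq:primal} for $f=A\udag$ and
\begin{equation}\label{eq:noise}
w=A(u-\udag)+\alpha p .
\end{equation}

First, every sequence allowed by Theorem \ref{th:conv}(i) actually occurs. Suppose that $F_n\to F$ in $C^1$ and weakly in $X_{1/2}$. By the uniform bounds in Lemma \ref{lem:suf}, the construction \eqref{eq:glue} can be carried out for all large $n$ with the same squares and the same $\theta_i$. It yields a bounded sequence $p_n$ with $A^*p_n\in\partial\TV(1_{F_n})$. Take $\udag=1_F$, $\alpha_n=\|A(1_{F_n}-1_F)\|+1/n$, and $w_n$ from \eqref{eq:noise}. Then $\|w_n\|/\alpha_n$ is bounded and the minimizers are $1_{F_n}$.

Second, the exponent $3/4$ is attained even at a smooth set.

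\begin{prop}
Let $F\Subset\Omega$ be a smooth set whose boundary contains a segment, and let $\udag=1_F$. There are $K>0$, $\alpha_n\to0^+$ and $w_n$ with $\|w_n\|\le K\alpha_n$ such that $d_H(\partial U_n^{(t)},\partial F)=\alpha_n^{3/4}$ for all $t\in(0,1)$.
\end{prop}
\begin{proof}
We may assume that $F=\{y<0\}$ near the origin. Cutting off the gradient of the signed distance to $\partial F$ gives $z_0\in C_c^\infty(\Omega;\R^2)$ with $|z_0|\le1$, $z_0=\nu_F$ on $\partial F$, and $z_0=(0,1)$ near the origin. For small $\ell>0$ let
\[
\phi(x)=\ell^{3/2}\big((1-x^2/\ell^2)^+\big)^4 .
\]
Let $F_\pm$ be equal to $\{y<\pm\phi(x)\}$ near the origin and to $F$ elsewhere, and let $u=\frac12(1_{F_+}+1_{F_-})$. Each level-set of $u$ with $t\in(0,1)$ is $F_+$ or $F_-$, so its boundary is at distance $\ell^{3/2}$ from $\partial F$.

Take an odd smooth $\chi$ supported in $\{1/2\le|\cdot|\le2\}$ with $\chi(1)=1$. Put $m=\phi'(x)\chi(y/\phi(x))$ for $|x|<\ell$, and $m=0$ otherwise. Replace $z_0$ near the origin by $(-m,1)/\sqrt{1+m^2}$. The resulting field $z$ is continuous and equals the normal on both $\partial F_+$ and $\partial F_-$. By Lemma \ref{lem:calib}, $\div z\in\partial\TV(u)$. The difference
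\[
v=\div z-\div z_0=-\frac{\partial_xm+m\,\partial_ym}{(1+m^2)^{3/2}}
\]
is supported where $\phi/2\le|y|\le2\phi$. With $\lambda=\ell-|x|$ we have $|\phi^{(k)}|\lesssim\phi\lambda^{-k}$ and $\phi\lesssim\ell^{3/2}(\lambda/\ell)^4\le\lambda$. Hence $|v|+|y||\nabla v|\lesssim\phi/\lambda^2$, and Lemma \ref{lem:weight} gives
\[
\|v\|_{H^{1/2}}^2\lesssim\int_{-\ell}^\ell\frac{\phi^2}{\lambda^4}\dd x\lesssim1 .
\]
By Lemma \ref{lem:range}, $\div z=A^*p$ with $p$ bounded uniformly in $\ell$.

Finally, $u-1_F=\frac12\sgn(y)1_{\{|y|<\phi(x)\}}$. For fixed $x$ this function has mean zero, and by scaling its squared $\dot H^{-1/2}(\R)$ norm is $C\phi(x)^2$. Thus $\|A(u-1_F)\|^2\lesssim\int\phi^2\lesssim\ell^4$. It remains to take $\alpha=\ell^2$ and $w$ from \eqref{eq:noise}, and to let $\ell\to0$ along a sequence.
\end{proof}

We do not know whether the rate is also attained for arbitrarily small $K$.

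\subsection{Gaussian deblurring}
Another example in \cite{IMS} is convolution with a Gaussian, which has no finite order. There, not even analyticity of $\partial F$ guarantees \eqref{eq:sc}. Every $v\in\mathcal R(A^*)$ extends to an entire function on $\mathbb C^2$, and a continuous variational curvature of a smooth set equals the classical curvature on the boundary. If an ellipse with semiaxes $r_1,r_2$ satisfied \eqref{eq:sc}, we would thus have
\[
v(r_1\cos\theta,r_2\sin\theta)^2\,\big(r_1^2\sin^2\theta+r_2^2\cos^2\theta\big)^3=r_1^2r_2^2
\]
for all real $\theta$, and hence for all complex $\theta$. When $r_1\ne r_2$ the second factor has complex zeros, so this is impossible.

\appendix
\section{Auxiliary results}
\begin{theorem}[Massari \cite{Mas}, Tamanini \cite{Tam}]\label{th:reg}
Let $\mu>2$. If $E\subset\Omega\subset\R^2$ has a variational curvature in $L^\mu(\Omega)$, then $E$ has a representative with $C^1$ boundary in $\Omega$. Suppose in addition that the sets $E_n$ have variational curvatures bounded in $L^\mu(\Omega)$ and that $|E_n\Delta E|\to0$. If $P_n\in\partial E_n$ and $P_n\to P\in\Omega$, then $P\in\partial E$ and $\nu_{E_n}(P_n)\to\nu_E(P)$.
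\end{theorem}

\begin{theorem}[Composition in Sobolev spaces, see \cite{IKT}]\label{th:comp}
Let $\Phi$ be a $C^1$ diffeomorphism between open subsets of $\R^n$ which is of class $H^m_\loc$, with $m>n/2+1$. Then $\Phi^{-1}\in H^m_\loc$, and $v\mapsto v\circ\Phi$ preserves $H^\sigma_\loc$ for $0\le\sigma\le m$. Moreover, for $\sigma>n/2$, a smooth function of an $H^\sigma_\loc$ function is in $H^\sigma_\loc$.
\end{theorem}

The following weighted estimate is standard, and we include its short proof.

\begin{lemma}\label{lem:weight}
Let $0<s<1$, let $\Gamma\subset\R^2$ be a nonempty closed null set, and let $d=\operatorname{dist}(\cdot,\Gamma)$. If $v$ is locally Lipschitz outside $\Gamma$ and supported in $\{d\le d_0\}$, then
\[
\|v\|_{H^s(\R^2)}^2\le C(s,d_0)\int\big(v^2+d^2|\nabla v|^2\big)\,d^{-2s}.
\]
\end{lemma}
\begin{proof}
The bound for $\|v\|_{L^2}$ is clear, so consider $\iint|v(P+h)-v(P)|^2|h|^{-2-2s}\dd P\dd h$. If $|h|\ge d(P)/2$, then also $|h|\ge d(P+h)/3$. For these pairs we bound the numerator by $2v(P)^2+2v(P+h)^2$ and obtain $C\int v^2d^{-2s}$. If $|h|<d(P)/2$, then $|h|\le d(P+\theta h)$ for $0\le\theta\le1$, and the numerator is at most $|h|^2\int_0^1|\nabla v(P+\theta h)|^2\dd\theta$. By Fubini's theorem these pairs contribute at most $C\int|\nabla v|^2d^{2-2s}$.
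\end{proof}

\end{document}
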